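# The Price of Rank in Maximum Matrix Norm Search

Claude

*Autonomous unpublished manuscript*

## Abstract

To run LSVI-UCB in time sublinear in the number of actions, Shrivastava, Song and Xu introduced maximum matrix norm search (Max-MatNorm). The task is to preprocess $n$ unit vectors so that, given a positive semidefinite matrix $M$, one can quickly find a vector $y$ that approximately maximizes $\|y\|_M$. They lift $y$ to $yy^\top$ and hash, which gives a polynomial speedup only for queries of bounded stable rank. We ask how much rank hashing can afford.

Without lifting, we obtain query time $n^{1-\Omega(1)}$ in linear space for stable rank $O(\log n)$. No data-independent hashing structure of polynomial space does this for rank $\omega(\log n)$. In dimension $D\ln n$, as $D$ grows, we determine the exact time-space trade-off of such structures on balanced queries. With arbitrary polynomial space and arbitrary queries, the optimal exponent for approximation factor $c<1$ tends to exactly $c^2$, whereas for maximum inner product search it is $0$. The lower bounds come from a moment inequality for random subspaces, which also separates the two problems unconditionally in the cell-probe model.

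## 1 Introduction

Optimistic reinforcement learning with linear features repeatedly searches the action set. LSVI-UCB [JYWJ20] scores a feature vector $\phi$ by a linear estimate plus a bonus proportional to $\|\phi\|_{\Lambda^{-1}}$, where $\Lambda$ is the regularized covariance of past features. Maximizing the linear part is maximum inner product search (Max-IP), whose hashing complexity is well understood [ALRW17]. To handle the bonus, Shrivastava, Song and Xu [SSX21] defined Max-MatNorm and reduced it to Max-IP through the identity $\|y\|_M^2=\langle M,yy^\top\rangle$.

This reduction has a hidden cost. Once the lifted query is normalized, no data point has similarity above $\|M\|/\|M\|_F$. The constant similarity threshold used in [SSX21] is therefore available only when the stable rank $\|M\|_F^2/\|M\|^2$ is constant. But $\Lambda^{-1}$ has one large eigenvalue for each unexplored direction, and in the first episode it is a multiple of the identity. This suggests a question.

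> *How large can the rank of the query be before hashing stops helping?*

For Max-IP with constant accuracy, a large enough polynomial amount of space makes the query time subpolynomial. So there is a second question.

> *Can more space buy back the speed that is lost to rank?*

We answer both for data-independent hashing. Two obstacles have to be overcome. (1) The general bounds for Max-IP are tight, so a better algorithm must use the fact that the lifted points have rank one. (2) The known tight lower bounds use hypercontractivity for a pair of correlated vectors, while our query is a subspace.

We handle the first by leaving the data in $\mathbb R^d$ and encoding the query in the *covariance* of the hash direction. We handle the second with a moment inequality that is sharp enough to match this algorithm. The threshold for rank is $\log n$, and in high dimension extra space lowers the exponent only as far as $c^2$.

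## 2 Related Work

**Search with Quadratic Scores.** Lifting to $d^2$ dimensions was used for subspace search in [BHZ11], for bandits in [JBNW17], and for value iteration in [SSX21]. Its exponent is inherited from the near neighbor trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17], whose list-of-points model we adopt. A query of rank $r$ can also be replaced by $(1/\epsilon)^{O(r)}$ Max-IP queries from a net of its range. This helps only while $r$ is a small multiple of $\log n$.

**Flat Queries and Furthest Neighbors.** The works [AIKN09, MNSS15] approximate the distance to a query flat of constant dimension $r$ within a multiplicative factor, a stronger guarantee than ours. The exponent in [MNSS15] is $1-\Theta(1/r)$, with hidden factors exponential in $r$. Separating points by the variance of a Gaussian projection is Indyk's idea for furthest neighbor search [Ind03, PSSS15], where a squared approximation factor also appears as the exponent. There the projections do not depend on the query. Here they must, and this determines the space.

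**Channel Simulation.** A sample from a target distribution can be selected from a shared pool at a cost given by relative entropy [HJMR10]. We use this idea, together with priority sampling [DLT07] and the splitting of a Gaussian into summands from [FHH20].

**Random Subspaces.** Our hard instance is a data structure version of the vector-in-subspace problem [Raz99]. Klartag and Regev [KR11] bounded its communication complexity by showing that a random subspace samples large sets accurately. See [Wan26] for tight communication bounds. We need the sharp large-deviation rate for small sets. The endpoint case of our inequality, for projections, is the inequality of Busemann–Straus and Grinberg [BS60, Gri91] applied to truncated cones.

**Hardness of Search.** Fine-grained reductions [ARW17, Rub18] give conditional hardness for approximate subset and inner product queries, but no exact exponents. Our cell-probe argument follows the asymmetric communication method of [MNSW98, AIP06].

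## 3 Background

### 3.1 Maximum Matrix Norm Search

We normalize queries in operator norm, so that all scores lie in $[0,1]$.

**Definition 3.1.** Let $c\in(0,1)$ and $\tau\in(0,1]$, and put $\alpha=\tau^2$ and $\beta=c^2\tau^2$. In $(c,\tau)$-Max-MatNorm we preprocess $n$ points $Y\subset\mathbb S^{d-1}$. A query is a matrix $0\preceq M\preceq I$, with the promise that $y^\top My\ge\alpha$ for some $y\in Y$. A point $z$ is *bad* if $z^\top Mz<\beta$. With probability $0.9$, we must report a point of $Y$ that is not bad.

We measure a query by a bound $\|M\|_F^2\le r$. It holds whenever $M$ has rank or stable rank at most $r$.

### 3.2 List-of-Points Data Structures

**Definition 3.2** (after [ALRW17])**.** A *list-of-points* structure consists of Borel sets $A_1,\dots,A_m\subset\mathbb S^{d-1}$ and an index set $\mathcal I(M)\subset[m]$ for each query. These may be jointly random, but they do not depend on $Y$. The structure stores the lists $Y\cap A_i$. A query opens the lists in $\mathcal I(M)$ and succeeds if one of them contains a point that is not bad.

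The *space* $S$ is the largest value of $\mathbb E\sum_i(1+|Y\cap A_i|)$ over datasets. The *cost* $T$ is the largest value of
$$\mathbb E\sum_{i\in\mathcal I(M)}\big(1+\#\{\text{bad points in }Y\cap A_i\}\big)$$
over inputs that satisfy the promise.

The model covers data-independent locality sensitive hashing and filtering, applied after any fixed transformation of data and queries.

## 4 Our Results

Table 1 compares our bounds with lifting. All of our data structures run on a real RAM and work for worst-case datasets.

| | Statement | Space | Query time |
|---|---|---|---|
| Lifting | [SSX21, ALRW17] | $n^{1+s}$ | $n^{1-o(1)}$ |
| Ours | Theorem 4.1 | $O(n^{1+s}+dn)$ | $n^{1-\Omega(\sqrt{s/D}+1/D)}$ |
| Lifting | [SSX21, ALRW17] | $n^{\Theta(D\ln n)}$ | $n^\rho$, any fixed $\rho\in(0,1)$ |
| Ours | Theorem 4.3 | $n^{O(D)}$ | $n^\rho$, any fixed $\rho>c^2$ |
| List-of-points lower bound | Theorem 4.3 | $n^{o(\ln n)}$ | $n^{c^2-O(1/\sqrt D)}$ |

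*Table 1: Arbitrary queries in dimension $d=D\ln n$. Here $c$, $\tau$ and $s\in[0,1/4]$ are fixed, and $D$ is a large constant.*

### 4.1 Sublinear Search up to Logarithmic Rank

**Theorem 4.1** (informal version of Theorem B.2 and Corollary E.1)**.** *Let $\epsilon=\alpha-\beta$, $s\in[0,1/4]$ and $\eta=\epsilon/\sqrt{1+r/\ln n}$. In every dimension, space $O(n^{1+s}+dn)$ gives query time $\mathrm{poly}(d,\ln n)\cdot n^{1-\Omega(\eta\sqrt s+\eta^2)}$. For $r\ge\epsilon^{-2}\ln n$, the saving in the exponent is optimal among list-of-points structures, up to a constant factor.*

Lifting gives the same formula with $\eta=\epsilon/\sqrt r$. So we divide the effective rank by $\ln n$, and hashing can do no better.

### 4.2 The Exact Trade-off

For $\lambda>0$ and $\mu\in[0,1]$, define
$$\rho(\lambda)=\frac{1+\lambda\beta}{1+\lambda\alpha},\qquad \kappa_\mu(\lambda)=\frac12\Big(\ln(1+\lambda\mu)-\mu\ln(1+\lambda)\Big).$$

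A typical unit vector has score $\operatorname{tr}M/d$. Call a query *balanced* if this is close to $\beta$. Such queries are the analogue of random instances in near neighbor search.

**Theorem 4.2** (Main result, informal version of Corollary E.2)**.** *Let $d=D\ln n$. On balanced queries, the least space of a list-of-points structure with query time $n^{\rho(\lambda)}$ is $\exp((1+o(1))\kappa_\beta(\lambda)d)$ as $D\to\infty$.*

As $\lambda\to\infty$, the exponent $\rho(\lambda)$ decreases to $c^2$. This limit is the answer for unrestricted queries too.

**Theorem 4.3** (Main result, informal version of Corollary E.3)**.** *Let $d=D\ln n$. The best query exponent of a list-of-points structure of polynomial space lies between $c^2-\tau^{-2}\sqrt{2/D}$ and $c^2$. The lower bound holds for every space bound $n^{o(d)}$.*

### 4.3 An Unconditional Separation from Max-IP

In dimension $O(\log n)$, Max-IP with a constant gap takes one lookup in a polynomial-size table indexed by a net. No data structure of any kind does this for Max-MatNorm.

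**Theorem 4.4** (informal version of Theorem D.3)**.** *Fix $c$ and $\tau$, and let $r$ be at least a large constant times $\ln n$. Deciding Max-MatNorm for rank-$r$ queries with $q=n^{o(1)}$ probes to cells of $n^{o(1)}$ bits requires $n^{(1-o(1))r/q}$ cells.*

## 5 Our Techniques

### 5.1 Put the Query in the Covariance

If $g\sim N(0,I+\lambda M)$, then $\langle g,y\rangle$ has variance $1+\lambda y^\top My$. Set a threshold that a bad point exceeds with probability at most $1/n$. The promised point exceeds it with probability about $n^{-\rho(\lambda)}$.

We cannot store a list for every $g$. Instead we select $g$ from a fixed pool of standard Gaussian vectors, whose size is exponential in the relative entropy of the two distributions. For small $\lambda$ this entropy is $O(\lambda^2r)$, while the saving in the exponent is of order $\lambda\epsilon$. Polynomial space therefore allows $\lambda\approx\sqrt{\ln n/r}$.

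### 5.2 Select from the Pool without Reading It

Along the exact trade-off, the pool is much larger than the query time. We write $g$ as a sum of about $\ln\ln n$ pieces and select each piece by rejection sampling from $n^{o(1)}$ candidates. By the chain rule for relative entropy, this does not change the leading term of the space.

### 5.3 Move the Random Rotation onto the Samples

A useful list must often contain a point planted near the query subspace. The $p$-th moment of this probability concerns $p$ Gaussian vectors that share a randomly rotated covariance. They have the same joint law as $p$ *isotropic* Gaussian vectors correlated through a random $p\times p$ matrix $B$. The Gaussian Brascamp–Lieb inequality then bounds the moment in terms of $\operatorname{tr}B/\|B\|$. Optimizing $p$ gives the whole curve, and $p=d$ gives the exponent $c^2$.

## 6 Future Directions

Our polynomial lower bounds are for data-independent lists. For general data structures we prove only Theorem 4.4. We also leave open the exact curve for unbalanced queries, and the dependence on small $\epsilon$ when $\ln n\ll r\ll\epsilon^{-2}\ln n$. Finally, our results concern the search that LSVI-UCB performs. They do not give a regret lower bound for learners that explore in other ways.

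**Roadmap.** Section A lists the tools. Section B builds the data structures. Section C proves the moment inequality, and Section D proves the lower bounds. Section E compares the upper and lower bounds. Section F returns to LSVI-UCB.

## A Preliminaries

### A.1 Basic Notations

Throughout, $k=\ln n$ and $n$ is sufficiently large. We write $\sigma$ for the uniform probability measure on the sphere, $\varphi$ for the standard Gaussian density, and $\overline\Phi$ for its upper tail. The binary relative entropy is $\mathrm{kl}(\mu\|z)=\mu\ln\frac\mu z+(1-\mu)\ln\frac{1-\mu}{1-z}$. Space bounds hold in expectation.

### A.2 Probabilistic Tools

**Fact A.1.** On $x\ge0$, the function $\overline\Phi(x)e^{x^2/2}$ is decreasing. For $\xi\sim N(0,1)$, the function $h(x)=\mathbb E[\xi^2\mid\xi\ge x]-1=x\varphi(x)/\overline\Phi(x)$ satisfies $h(x)\le x^2+1$ and $0\le h'(x)\le2x+1$.

**Fact A.2.** Let a vector $z$ and a scalar $\xi$ be jointly centered Gaussian, with $\mathbb Ezz^\top=\Gamma$, $\mathbb E\xi^2=v$ and $\mathbb Ez\xi=b$. Given $\xi=x$, the vector $z$ is Gaussian with mean $xb/v$ and covariance $\Gamma-bb^\top/v$. Its second moment is $\Gamma+(x^2/v-1)bb^\top/v$.

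**Fact A.3** ([DG03, Lemma 2.2])**.** Let $P$ be an orthogonal projection of rank $\mu d$, and let $y\sim\sigma$. For $\mu\le z<1$,
$$\Pr[y^\top Py\ge z]\le e^{-\frac d2\mathrm{kl}(\mu\|z)}\le e^{-d(z-\mu)^2}.$$

**Fact A.4** (see [Mec19, Theorem 5.17])**.** Let $F$ be $L$-Lipschitz on $SO(d)$ in Frobenius norm. Under Haar measure, $\mathbb Ee^{x|F-\mathbb EF|}\le2e^{O(x^2L^2/d)}$ for all $x\ge0$.

**Theorem A.5** (Gaussian Brascamp–Lieb inequality, [CDP15, Theorem 1(i)])**.** Let $x_1,\dots,x_p$ be jointly centered Gaussian vectors with block covariance $\Gamma=(\Gamma_{ij})$. If $\Gamma\preceq\operatorname{diag}(q_1\Gamma_{11},\dots,q_p\Gamma_{pp})$, then for all nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(x_j)\le\prod_j\big(\mathbb Ef_j(x_j)^{q_j}\big)^{1/q_j}.$$

## B Data Structures

This section gives two constructions.

- Section B.1 treats small space in any dimension.
- Section B.2 attains the exact trade-off in logarithmic dimension.

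### B.1 Small Space

Let $M$ be symmetric, with $\|M\|\le1$ and $\|M\|_F^2\le r$. Let $0<\lambda\le1/2$ and $1\le t\le\sqrt k$. Put $\Sigma=I+\lambda M$, and let $\ell$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$. Define
$$m(v)=\overline\Phi\big(t/\sqrt{1+\lambda v}\big)\big/\overline\Phi(t).$$
For a unit vector $y$, let $\mathbb P_y$ and $\mathbb Q_y$ be $N(0,I)$ and $N(0,\Sigma)$ conditioned on $\langle g,y\rangle\ge t$. Then
$$Z:=\ln\frac{d\mathbb Q_y}{d\mathbb P_y}=\ln\frac{\ell}{m(y^\top My)}.$$

**Lemma B.1.** *For an absolute constant $C_1$ and $L=C_1\lambda^2(r+k)+2$, we have $\mathbb Q_y[Z\le L]\ge1/2$ and $\mathbb P_y[Z\ge-L]\ge1/2$.*

*Proof.* Up to an additive constant, $Z=\frac12g^\top Ng$, where $N=I-\Sigma^{-1}$ and $\|N\|\le2\lambda$. Let $u=y^\top\Sigma y$. Fact A.2 gives
$$2(\mathbb E_{\mathbb Q_y}Z-\mathbb E_{\mathbb P_y}Z)=\lambda\operatorname{tr}(NM)+h(t/\sqrt u)\,\frac{y^\top\Sigma N\Sigma y}{u}-h(t)\,y^\top Ny.$$
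The first term is at most $2\lambda^2r$. By Fact A.1, $|h(t/\sqrt u)-h(t)|=O(\lambda t^2)$. Also $y^\top\Sigma N\Sigma y/u=y^\top Ny+O(\lambda^2)$. So the last two terms sum to $O(\lambda^2k)$.

Both $\mathbb E_{\mathbb Q_y}Z$ and $-\mathbb E_{\mathbb P_y}Z$ are relative entropies, so they are nonnegative and each is $O(\lambda^2(r+k))$. Since $\mathbb E_{\mathbb Q_y}Z_-\le\mathbb E_{\mathbb Q_y}e^{-Z}=1$, we get $\mathbb E_{\mathbb Q_y}Z_+\le L/2$. In the same way, $\mathbb E_{\mathbb P_y}Z_-\le L/2$. Markov's inequality gives both claims. ∎

**Theorem B.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1)$, $r\ge1$, $s\in[0,1/4]$ and $\eta=\epsilon/\sqrt{1+r/k}$. There is a data structure with space $O(n^{1+s}+dn)$, preprocessing time $O(dn^{3/2})$, and query time*
$$\mathrm{poly}(d,k)\cdot n^{1-c_0(\eta\sqrt s+\eta^2)}.$$
*For each symmetric $M$ with $\|M\|\le1$ and $\|M\|_F^2\le r$, it returns with probability $0.9$ a point that maximizes $y^\top My$ over $Y$ up to additive error $\epsilon$. For the promise problem with $\alpha-\beta=\epsilon$, it gives a list-of-points structure of space $O(n^{1+s})$ and cost $O(n^{1-c_0(\eta\sqrt s+\eta^2)})$.*

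*Proof.* If $\sqrt s<\eta$, reset $s=0$. This changes $\eta\sqrt s+\eta^2$ by a factor of at most two.

**The lists.** Choose $t$ with $\overline\Phi(t)=n^{-1/4}$, so that $k/4\le t^2\le k/2$. Let $F=\lceil60n^{s+1/4}\rceil$. For $i\in[F]$, independently draw $g_i\sim N(0,I)$ and $\omega_i$ uniform in $[0,1]$. Set $A_i=\{y:\langle g_i,y\rangle\ge t\}$. Each point lies in $O(n^s)$ lists on average, and $F=O(\sqrt n)$. This gives the space and preprocessing bounds.

Let $y^*$ be a maximizer and $v$ its score. Call a point bad if its score is below $v-\epsilon$. Consider the lists
$$\mathcal I_\theta=\{i:\ell(g_i)/\omega_i\ge\theta\}.$$
For a bad point $y$,
$$\Pr[y\in A_i,\ i\in\mathcal I_\theta]\le\frac{n^{-1/4}m(y^\top My)}{\theta}\le\frac{n^{-1/4}m(v)}{\theta}\,e^{-\lambda\epsilon k/18}.\tag{1}$$
The first step uses $\Pr[i\in\mathcal I_\theta\mid g_i]=\min\{1,\ell(g_i)/\theta\}$. The second uses Fact A.1 and
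$$\frac{t^2}2\Big(\frac1{1+\lambda(v-\epsilon)}-\frac1{1+\lambda v}\Big)\ge\frac{\lambda\epsilon k}{18}.$$
For the maximizer,
$$\Pr[y^*\in A_i,\ i\in\mathcal I_\theta]=n^{-1/4}\,\mathbb E_{\mathbb P_{y^*}}\min\{1,e^Zm(v)/\theta\}.\tag{2}$$
Let $c_1>0$ be a small absolute constant.

**Part 1: $s>0$.** Take $\lambda=c_1\sqrt{sk/(r+k)}$, so that $L\le sk+2$. Take $\theta=e^2n^sm(v)$. Restricting (2) to the event $Z\le L$ and applying Lemma B.1 shows that it is at least $n^{-s-1/4}/(2e^2)$. By (1), the expected number of bad entries in $\mathcal I_\theta$ is $O(n^{1-c_1\eta\sqrt s/18})$.

**Part 2: $s=0$.** Take $\lambda=c_1\epsilon k/(r+k)$, so that $L\le\lambda\epsilon k/36+2$. Take $\theta=e^{-L}m(v)$. By Lemma B.1, (2) is at least $n^{-1/4}/2$. By (1), the expected number of bad entries is $O(n^{1-c_1\eta^2/36})$.

**The query.** In both parts, some list of $\mathcal I_\theta$ contains $y^*$ with probability at least $1-e^{-4}$. The algorithm does not know $v$. It reads lists in decreasing order of $\ell(g_i)/\omega_i$, stops when the number of entries read exceeds $100$ times the bound on bad entries, and returns the best point seen. The lists of $\mathcal I_\theta$ come first in this order. By Markov's inequality, the algorithm succeeds with probability at least $1-e^{-4}-0.01>0.9$. Sorting the $O(\sqrt n)$ priorities fits in the time bound when $c_0\le1/4$.

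For the promise problem, open $\mathcal I_\theta$ with $\alpha$ in place of $v$. This lowers $\theta$, so (2) does not decrease. For points of score below $\beta$, (1) holds with $\alpha$ in place of $v$. ∎

### B.2 Large Space

**Theorem B.3.** *Fix $\alpha,\beta,D$ and $0<\lambda\le\lambda_0$. Let $d\le Dk$ and $\mu\in[0,1]$. For queries with $|\operatorname{tr}M-\mu d|\le1$, there is a list-of-points structure with expected query time $n^{\rho(\lambda)+o(1)}$, polynomial preprocessing time, and space*
$$n^{1+C\lambda+o(1)}e^{\kappa_\mu(\lambda)d}.$$
*The constant $C$ depends only on $\lambda_0$, and the $o(1)$ terms are uniform in $\mu$.*

The $d+1$ structures with $\mu\in\{0,1/d,\dots,1\}$ together cover all queries.

*Proof.* Set
$$\Sigma=\frac{I+\lambda M}{1+\lambda\mu},\qquad V=\Sigma-I,\qquad t^2=2k\,\frac{1+\lambda\beta}{1+\lambda\mu},\qquad J=\lceil\ln k\rceil.$$
Then $\|V\|\le\lambda$ and $|\operatorname{tr}V|\le\lambda$. For $u\in[0,1]$, the eigenvalues of $I+uV$ lie in $[(1+\lambda_0)^{-1},1+\lambda_0]$.

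**Step 1: the target law.** Let $\mathbb Q$ be the centered Gaussian law of $(g_1,\dots,g_J)$ with $\mathbb Eg_ig_j^\top=\delta_{ij}I+V/J$. Under $\mathbb Q$, the vector $g=J^{-1/2}\sum_jg_j$ has law $N(0,\Sigma)$.

Put $u=j/J$ and $z_j=j^{-1/2}\sum_{i\le j}g_i$. Then $\mathbb Ez_jz_j^\top=I+uV$ and $\mathbb Ez_jg^\top=\sqrt u\,\Sigma$. Let $\ell_j$ be the density of the first $j$ blocks with respect to the standard Gaussian law, with $\ell_0=1$. It satisfies
$$\ln\ell_j=\tfrac12z_j^\top uV(I+uV)^{-1}z_j-\tfrac12\ln\det(I+uV).$$
The mean of $\ln\ell_j$ is
$$K(u)=\tfrac12\big(u\operatorname{tr}V-\ln\det(I+uV)\big),$$
and $K'(u)=\frac u2\operatorname{tr}(V^2(I+uV)^{-1})$ lies in $[0,O(d)]$. Applying $\ln(1+\lambda x)\ge x\ln(1+\lambda)$ to the eigenvalues $x\in[0,1]$ of $M$ gives
$$K(1)\le\kappa_\mu(\lambda)d+\lambda.\tag{3}$$

**Step 2: the entropy of each stage.** Fix a unit vector $y$, let $v=y^\top\Sigma y$, and condition on $\langle g,y\rangle=x\in[t,t+1]$. By Fact A.2,
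$$\mathbb E[\ln\ell_j\mid x]=K(u)+\frac{x^2/v-1}{2v}\;y^\top\Sigma\,u^2V(I+uV)^{-1}\Sigma y.$$
The last term is $C_2\lambda k$-Lipschitz in $u$, where $C_2$ depends only on $\lambda_0$. Conditionally, $z_j$ is Gaussian with bounded covariance and with mean of norm $O(\sqrt k)$. Hence $\operatorname{Var}[\ln\ell_j\mid x]=O(d+k)=O(k)$. Define
$$X_j=\ln(\ell_j/\ell_{j-1}),\qquad L_j=K\big(\tfrac jJ\big)-K\big(\tfrac{j-1}J\big)+\frac{C_2\lambda k}J+k^{2/3}.$$
Let $\mathcal G$ be the event that $X_j\le L_j$ for all $j$. By Chebyshev's inequality and a union bound,
$$\mathbb Q[\mathcal G\mid\langle g,y\rangle=x]\ge1-O(Jk^{-1/3})\ge1/2.\tag{4}$$

**Step 3: one table.** We have $0\le L_j\le L^*$ for some $L^*=o(k)$ that does not depend on $M$. For each stage $j$, store $\lceil e^{L^*}\rceil$ independent standard Gaussian candidates $g_{j,1},g_{j,2},\dots$. Put
$$W=2^J\exp\big(\kappa_\mu(\lambda)d+\lambda+C_2\lambda k+Jk^{2/3}\big).$$
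For each tuple $(i_1,\dots,i_J)$ with $\prod_ji_j\le W$, store the list of points $y$ with $\langle J^{-1/2}\sum_jg_{j,i_j},y\rangle\ge t$. There are at most $W(1+\ln W)^{J-1}=Wn^{o(1)}$ such tuples. Each list has expected length $n\overline\Phi(t)\le n^\lambda$.

A query selects $g_1,\dots,g_J$ in order. At stage $j$ it tries the first $m_j=\lceil e^{L_j}\rceil$ candidates. It accepts each with probability $\min\{1,e^{X_j-L_j}\}$ and keeps the first one accepted. If none is accepted, it abandons the table. After stage $J$ it opens the list of the selected tuple. This list exists, because $\prod_jm_j\le W$ by (3). Selection takes time $n^{o(1)}$.

**Step 4: the selected direction.** Given the earlier choices, a candidate is accepted with some probability $\pi\le e^{-L_j}$. So the vector selected at stage $j$ has sub-probability density
$$\min\{e^{X_j},e^{L_j}\}\,\varphi\cdot\Big(e^{-L_j}\sum_{i=0}^{m_j-1}(1-\pi)^i\Big).$$
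The factor in parentheses lies in $[1-1/e,2]$, and $e^{X_j}\varphi$ is the conditional density under $\mathbb Q$. Therefore the law of the selected sequence is at most $2^J\mathbb Q$ everywhere, and at least $2^{-J}\mathbb Q$ on $\mathcal G$.

For a bad point, $\langle g,y\rangle$ has variance at most $t^2/(2k)$ under $\mathbb Q$. So it lies in the opened list with probability at most $2^J/n$. For the promised point, the variance $v$ satisfies $t^2/(2v)\le\rho(\lambda)k$. By (4), it lies in the opened list with probability at least
$$2^{-J-1}(2\pi v)^{-1/2}e^{-(t+1)^2/(2v)}\ge n^{-\rho(\lambda)-o(1)},$$
where $\pi$ now denotes the usual constant. Use $n^{\rho(\lambda)+o(1)}$ independent tables, and stop at the first point that is not bad. Each table takes expected time $n^{o(1)}$. The space bound follows with $C=C_2+1$. ∎

## C A Moment Inequality for Random Subspaces

For a nonzero matrix $\Sigma\succeq0$, let $\nu_\Sigma$ be the law of $x/\|x\|_2$ for $x\sim N(0,\Sigma)$.

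**Theorem C.1.** *Let $1\le p\le d$ be an integer. Let $O$ be a Haar orthogonal matrix, let $U$ be a uniformly random $d\times p$ matrix with orthonormal columns, and put $B=U^\top\Sigma U$. For every Borel set $A\subset\mathbb S^{d-1}$,*
$$\mathbb E_O\,\nu_{O\Sigma O^\top}(A)^p\le\mathbb E_B\,\sigma(A)^{\operatorname{tr}B/\|B\|}.$$

*Proof.* Let $\Xi$ be a $d\times p$ standard Gaussian matrix, independent of $O$ and $U$. We claim that
$$O\Sigma^{1/2}\Xi\quad\text{and}\quad\Xi B^{1/2}\quad\text{have the same law.}$$

Both laws are invariant under multiplication by fixed orthogonal matrices on either side. For right invariance of the second, write $\Xi B^{1/2}R=(\Xi R)(R^\top BR)^{1/2}$ and note that $R^\top BR$ has the law of $B$. So it suffices to compare the laws of the singular values.

In the polar decomposition $\Xi=U'W^{1/2}$, the matrix $U'$ has the law of $U$ and is independent of $W=\Xi^\top\Xi$. The Gram matrix of $O\Sigma^{1/2}\Xi$ therefore has the law of $W^{1/2}BW^{1/2}$. The Gram matrix of $\Xi B^{1/2}$ is $B^{1/2}WB^{1/2}$. These two matrices have the same spectrum, which proves the claim.

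The left side of the theorem is the probability that all columns of $O\Sigma^{1/2}\Xi$ have their directions in $A$. By the claim, we may use the columns $x_j$ of $\Xi B^{1/2}$ instead. Given $B$, they satisfy $\mathbb Ex_ix_j^\top=B_{ij}I$. Almost surely every $B_{jj}$ is positive, so each direction has law $\sigma$. Since $B\preceq\|B\|I$, Theorem A.5 applies with $q_j=\|B\|/B_{jj}$. It bounds the conditional probability by $\prod_j\sigma(A)^{B_{jj}/\|B\|}$. ∎

## D Lower Bounds

This section applies Theorem C.1.

- Section D.1 describes the hard instance and reduces its analysis to a moment.
- Section D.2 evaluates the moment.
- Section D.3 treats the cell-probe model.

Throughout, fix $0<\mu<\beta<\alpha\le1$. Assume that $d\ge2k/(\beta-\mu)^2$ and that $\mu d$ is an integer. The queries are the orthogonal projections of rank $\mu d$.

### D.1 The Hard Instance

Let $P$ be a uniformly random query, and define
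$$\Sigma_P=\frac\alpha\mu P+\frac{1-\alpha}{1-\mu}(I-P)=I+\Delta(P-\mu I),\qquad\Delta=\frac{\alpha-\mu}{\mu(1-\mu)}.$$
This matrix has trace $d$ and norm $\alpha/\mu$. Write $\nu_P$ for $\nu_{\Sigma_P}$.

If $\alpha=1$, a sample from $\nu_P$ always satisfies the promise. Otherwise it does so exactly when
$$\frac{\chi^2_{\mu d}}{\mu d}\ge\frac{\chi^2_{(1-\mu)d}}{(1-\mu)d}$$
for two independent chi-square variables. By the central limit theorem, this has probability at least $1/3$ for large $n$.

The dataset has one planted point, drawn from $\nu_P$ conditioned on the promise, and $n-1$ independent points drawn from $\sigma$. By Fact A.3, each of the latter is bad with probability at least $1-n^{-2}$.

With $B=U^\top\Sigma_PU$ as in Theorem C.1, define
$$\mathcal M_p=\mathbb E\,n^{\,p-\operatorname{tr}B/\|B\|}.$$

**Lemma D.1.** *For $2\le p\le d$, every list-of-points structure satisfies $(n/T)^{p-1}\le8^p(S/n)\mathcal M_p$.*

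*Proof.* Let $a_i=\max\{\sigma(A_i),1/n\}$. The space bound, applied to $n$ uniform points, gives $\mathbb E\sum_ia_i\le S/n$.

In the hard instance, opening list $i$ has expected cost at least
$$1+(n-1)(\sigma(A_i)-n^{-2})\ge na_i/2.$$
Hence $\mathbb E\sum_{i\in\mathcal I(P)}a_i\le2T/n$.

With probability at least $1-1/n$, only the planted point is a valid answer. So it lies in an opened list with probability at least $0.8$. Its law is at most $3\nu_P$, so $\mathbb E\sum_{i\in\mathcal I(P)}\nu_P(A_i)\ge1/4$.

Since $\operatorname{tr}B/\|B\|\le p$ and $a_i\ge1/n$, Theorem C.1 gives $\mathbb E_P\,\nu_P(A_i)^p\le a_i^p\mathcal M_p$. Therefore
$$\frac14\le\Big(\mathbb E\sum_{i\in\mathcal I(P)}a_i\Big)^{1-1/p}\Big(\mathbb E\sum_ia_i^{1-p}\nu_P(A_i)^p\Big)^{1/p}\le\Big(\frac{2T}n\Big)^{1-1/p}\Big(\frac{S\mathcal M_p}n\Big)^{1/p}.$$
The first step is Hölder's inequality. The second uses that the sets $A_i$ are independent of $P$. Raising to the power $p$ gives the claim. ∎

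### D.2 The Time-Space Lower Bound

**Theorem D.2.** *For large $n$, every list-of-points structure satisfies the following.*

*(a) $T\ge\frac1{64}\,n^{\mu/\alpha}S^{-1/(d-1)}$.*

*(b) Fix $\delta\in(0,1/4]$ and $\lambda_0>0$. There is a constant $C=C(\mu,\delta,\lambda_0)$ such that, whenever $C(\alpha-\mu)k/d\le\lambda\le\lambda_0$ and $S\le ne^{(1-\delta)\kappa_\mu(\lambda)d}$,*
$$T\ge\frac{n^{1-(1+\delta)\gamma}}{\ln n},\qquad\text{where }\gamma=\frac{\lambda(\alpha-\mu)}{1+\lambda\alpha}.$$

*Proof.* For (a), take $p=d$. Then $B$ has the spectrum of $\Sigma_P$, so $\mathcal M_d=n^{d-d\mu/\alpha}$. Lemma D.1 gives $T^{d-1}\ge8^{-d}n^{d\mu/\alpha}/S$, which implies the claim.

For (b), write $\kappa=\kappa_\mu(\lambda)$. Implicit constants below depend only on $\mu$ and $\lambda_0$.

**Step 1: one direction.** For $y\sim\sigma$, let
$$G(y)=1-\frac1{\max\{1,y^\top\Sigma_Py\}}\in[0,1-\mu/\alpha].$$
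For $0\le x<1-\mu/\alpha$, Fact A.3 gives $\Pr[G>x]\le e^{-d\Psi(x)}$, where
$$\Psi(x)=\frac12\mathrm{kl}\Big(\mu\,\Big\|\,\mu+\frac x{\Delta(1-x)}\Big).$$
The function $\Psi$ is a composition of increasing convex functions, so it is convex. At $x=\gamma$, the second argument of $\mathrm{kl}$ equals $\mu(1+\lambda)/(1+\lambda\mu)$, and hence $\Psi(\gamma)=\kappa$. Differentiating this identity in $\lambda$ gives
$$\theta:=d\,\Psi'(\gamma)=\frac{d\lambda\mu(1-\mu)(1+\lambda\alpha)^2}{2(\alpha-\mu)(1+\lambda)(1+\lambda\mu)}=\Theta\Big(\frac{\lambda d}{\alpha-\mu}\Big).$$
By convexity, $\theta x-d\Psi(x)\le\theta\gamma-\kappa d$ for all $x$, including $x=0$. Integrating the tail bound gives
$$\mathbb Ee^{\theta G}\le(1+\theta)e^{\theta\gamma-\kappa d}.\tag{5}$$

**Step 2: the choice of $p$.** Let $\delta'=\delta/5$ and $p=\lfloor\theta/((1+\delta')k)\rfloor$. If $C$ is large, then $p\ge1+1/\delta'>20$. Since $\theta/d$ is bounded, $p<d$ for large $n$. Moreover,
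$$1-\delta\le\frac{kp}\theta\le\frac1{1+\delta'}.\tag{6}$$

**Step 3: the norm of $B$.** Let $\mathcal N$ be a $k^{-1/2}$-net of $\mathbb S^{p-1}$ of size at most $(3\sqrt k)^p$. Put $G^*=\max_{u\in\mathcal N}G(Uu)$. The net point $u$ nearest to a top eigenvector of $B$ satisfies $u^\top Bu\ge(1-1/k)\|B\|$. Thus $1/\|B\|\ge(1-1/k)(1-G^*)$, and
$$k\Big(p-\frac{\operatorname{tr}B}{\|B\|}\Big)\le p+kpG^*+k|\operatorname{tr}B-p|.\tag{7}$$
Each $Uu$ has law $\sigma$. Hence
$$\begin{aligned}\frac1{1+\delta'}\ln\mathbb Ee^{(1+\delta')kpG^*}&\le\frac{kp}\theta\ln\big(|\mathcal N|\,\mathbb Ee^{\theta G}\big)\\&\le kp\gamma-(1-\delta)\kappa d+p\ln(3\sqrt k)+\ln(1+\theta).\end{aligned}\tag{8}$$
The first step uses Jensen's inequality and bounds a maximum by a sum. The second uses (5) and (6).

**Step 4: the trace of $B$.** We have $\operatorname{tr}B-p=\Delta(\|PU\|_F^2-\mu p)$. View $U$ as the first $p$ columns of a Haar matrix in $SO(d)$. Then $\|PU\|_F^2$ has mean $\mu p$ and is $2\sqrt p$-Lipschitz. By Fact A.4,
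$$\frac{\delta'}{1+\delta'}\ln\mathbb Ee^{(1+1/\delta')k|\operatorname{tr}B-p|}\le1+O\Big(\frac{k^2\Delta^2p}{\delta'd}\Big)\le1+\delta'kp\gamma.\tag{9}$$
The last step holds for large $C$, because $\Delta=O(\alpha-\mu)$ and $(\alpha-\mu)k/d\le\lambda/C$.

**Step 5: conclusion.** Exponentiate (7), apply Hölder's inequality with exponents $1+\delta'$ and $1+1/\delta'$, and use (8) and (9). Since $\theta\le2k(p+1)$ and $p>20$, we obtain
$$\ln\mathcal M_p\le(1+\delta')kp\gamma-(1-\delta)\kappa d+p\,(0.55\ln k+O(1)).$$
In Lemma D.1, the negative term cancels $\ln(S/n)$. Using $p/(p-1)\le1+\delta'$, we get
$$\ln(n/T)\le(1+\delta')^2k\gamma+0.6\ln k+O(1)\le(1+\delta)k\gamma+\ln k$$
for large $n$. ∎

### D.3 The Cell-Probe Model

**Theorem D.3.** *Let $r=\mu d$. Suppose that a randomized data structure has $S$ cells of $b$ bits and makes $q$ probes. Suppose that it distinguishes $\max_{y\in Y}y^\top Py\ge\alpha$ from $\max_{y\in Y}y^\top Py<\beta$ with probability $0.9$. Then, for large $n$ and a constant $c_\mu>0$,*
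$$S^q\ge\Big(\frac{c_\mu n}{qb}\Big)^r.$$

*Proof.* It suffices to treat $\alpha=1$. Under $\mathcal D_0$, let $P$ and the $n$ points be uniform and independent. Under $\mathcal D_1$, replace a uniformly chosen point by a sample from $\nu_P$. Fix the coins so that $\mathcal D_0[\text{yes}]+\mathcal D_1[\text{no}]\le0.21$.

A transcript consists of the addresses probed, their contents, and the answer. Each transcript defines a rectangle $\mathcal P\times\mathcal Y$ of inputs. A fixed dataset is consistent with at most $2S^q$ transcripts, and a fixed query with at most $2^{qb}$. So rectangles of total $\mathcal D_0$-mass at least $0.98$ satisfy both
$$\Pr[P\in\mathcal P]\ge\frac1{200S^q}\qquad\text{and}\qquad\sigma^n(\mathcal Y)\ge\frac{2^{-qb}}{100}.$$

Fix such a rectangle and let $\nu=\mathbb E[\nu_P\mid P\in\mathcal P]$. Since $\mathbb E\nu_P=\sigma$, the measure $\nu$ has a density $f$ with respect to $\sigma$. Jensen's inequality and Theorem C.1 with $p=d$ give
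$$\nu(A)\le(200S^q)^{1/d}\sigma(A)^\mu.$$
Let $R=(10(200S^q)^{1/d})^{1/\mu}$. Since $\sigma(f>R)\le1/R$, we have $\nu(f>R)\le0.1$. So $f\mathbf 1[f\le R]$ has $\sigma$-mean at least $0.9$, and the Chernoff bound gives
$$\sigma^n\Big[\frac1n\sum_if(y_i)<0.8\Big]\le e^{-n/(180R)}.$$

Suppose that $n/(180R)\ge qb+7$. Then this event covers at most a tenth of $\mathcal Y$, and
$$\mathcal D_1(\mathcal P\times\mathcal Y)=\Pr[P\in\mathcal P]\int_{\mathcal Y}\frac1n\sum_if(y_i)\,d\sigma^n\ge0.72\,\mathcal D_0(\mathcal P\times\mathcal Y).$$
Summing over these rectangles with answer no gives $\mathcal D_1[\text{no}]\ge0.72\cdot0.77>0.21$, a contradiction. Hence $R\ge n/(1440qb)$. Since $R^r=200\cdot10^{r/\mu}S^q$, the claim follows. ∎

## E Comparison of the Bounds

A lower bound in one dimension holds in every larger dimension, by restriction to a coordinate subspace. For rational $\mu$, we may therefore decrease $d$ by $O(1)$ to make $\mu d$ an integer. We also use the expansion
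$$\kappa_\mu(\lambda)=\tfrac14\mu(1-\mu)\lambda^2+O(\lambda^3),\tag{10}$$
which is uniform in $\mu$. Every statement in this section concerns list-of-points structures.

**Corollary E.1** (the threshold for rank)**.**

*(i) Fix a sufficiently small $\epsilon>0$, and let $\beta=\frac12+\epsilon$ and $\alpha=\frac12+2\epsilon$. Let $r\ge k/\epsilon^2$ be an integer and let $s\in[0,1]$. On rank-$r$ queries in dimension $2r$, space $n^{1+s}$ forces $T\ge n^{1-O(\eta\sqrt s+\eta^2)}/\ln n$, with an absolute implicit constant.*

*(ii) Fix any $c$, $\tau$ and any polynomial space bound. On rank-$r$ queries in dimension $O(r)$, we have $T\ge n^{1-o(1)}$ if $r=\omega(\ln n)$, and $T=\Omega(n/\ln n)$ if $r\ge\ln^3n$.*

*Proof.* Apply Theorem D.2(b) with $\delta=1/4$ and $\lambda_0=1$. Let $C'$ be a large constant.

For (i), take $\mu=1/2$ and $\lambda=C'(\epsilon k/r+\sqrt{sk/r})\le2C'\epsilon$. The hypotheses hold by (10), and $\gamma\le2\epsilon\lambda=O(\eta^2+\eta\sqrt s)$.

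For (ii), take an integer $j>1/\beta$, and set $\mu=1/j$, $d=jr$ and $\lambda=C'\sqrt{k/r}$. The hypotheses again hold by (10), and $k\gamma=O(k^{3/2}/\sqrt r)$. ∎

From now on, $d=\lfloor D\ln n\rfloor$. A query is *$\zeta$-balanced* if $|\operatorname{tr}M/d-\beta|\le\zeta$.

**Corollary E.2** (the exact curve)**.** *Fix $c,\tau$, $\lambda>0$ and $\delta\in(0,1)$. For every small enough $\zeta>0$, every large enough $D$ (depending also on $\zeta$), and all large $n$, the least space $S^*$ that achieves cost $n^{\rho(\lambda)}$ on $\zeta$-balanced queries satisfies*
$$(1-\delta)\kappa_\beta(\lambda)d\le\ln S^*\le(1+\delta)\kappa_\beta(\lambda)d.$$

*Proof.* The function $\rho$ is strictly decreasing, and $\kappa_\mu(\lambda)$ is continuous in both arguments.

For the upper bound, apply Theorem B.3 with some $\lambda'$ slightly above $\lambda$, for all $\mu\in\frac1d\mathbb Z$ within $\zeta+1/d$ of $\beta$. The factor $n^{1+C\lambda'+o(1)}$ equals $e^{O(d/D)}$, which is absorbed for large $D$.

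For the lower bound, choose $\lambda'$ slightly below $\lambda$. Then choose a small $\delta_1$ and a rational $\mu\in(\beta-\zeta/2,\beta)$ such that
$$(1-\delta_1)\kappa_\mu(\lambda')>(1-\delta)\kappa_\beta(\lambda),\qquad1-(1+\delta_1)\frac{\lambda'(\alpha-\mu)}{1+\lambda'\alpha}>\rho(\lambda).$$
For large $D$, Theorem D.2(b) applies with $\lambda'$ and $\delta_1$. It shows that space below the stated bound forces cost above $n^{\rho(\lambda)}$. ∎

**Corollary E.3** (the exponent $c^2$)**.** *Let $\rho^*(D)$ be the infimum of the query exponents achievable on all queries with polynomial space. Then*
$$c^2-\tau^{-2}\sqrt{2/D}\le\rho^*(D)\le c^2.$$
*The lower bound also holds with space $n^{o(d)}$.*

*Proof.* Theorem B.3 uses polynomial space for each fixed $\lambda$, and $\rho(\lambda)\to\beta/\alpha=c^2$ as $\lambda\to\infty$. The lower bound is trivial unless $\beta>\sqrt{2/D}$. In that case, apply Theorem D.2(a) with rational $\mu$ increasing to $\beta-\sqrt{2/D}$, and use $S^{1/(d-1)}=n^{o(1)}$. ∎

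## F Extension to the UCB Index

The score in LSVI-UCB is a linear function plus a matrix norm. In [SSX21] it is replaced by a single matrix norm, which can be off by a factor of $\sqrt2$. Theorem B.2 accepts indefinite queries, so we can search the score itself.

**Corollary F.1.** *Let $Y$ lie in the unit ball, and let $\epsilon\in(0,1)$. Let $\|w\|_2\le1$, $0\preceq M\preceq I$ and $\|M\|_F^2\le r$. With probability $0.9$, we can maximize $u(y)=\langle w,y\rangle+\|y\|_M$ over $Y$ up to additive error $4\epsilon$. This takes $O(1/\epsilon)$ queries to the structure of Theorem B.2, built with accuracy $\Theta(\epsilon^2)$ and rank parameter $O(r)$.*

*Proof.* Store the unit vectors $\widehat y=(y,1,\sqrt{1-\|y\|_2^2})/\sqrt2$. For $v\in\epsilon\mathbb Z\cap[-5,2]$, let
$$f_v(y)=y^\top My-(v-\langle w,y\rangle)^2.$$
Each $f_v$, and also $\langle w,y\rangle$, is a quadratic form in $\widehat y$ with operator norm $O(1)$ and squared Frobenius norm $O(r)$. Maximize each up to error $\epsilon^2$, and return the answer with the largest value of $u$.

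Let $y^*$ maximize $u$, and take a grid point $v\in[u(y^*)-4\epsilon,u(y^*)-3\epsilon]$. If $\langle w,y^*\rangle\ge v+\epsilon$, the linear query returns a point with $u\ge v$.

Otherwise $x=v-\langle w,y^*\rangle>-\epsilon$ and $\|y^*\|_M\ge x+3\epsilon$. Hence
$$f_v(y^*)=(\|y^*\|_M-x)(\|y^*\|_M+x)\ge3\epsilon^2.$$
The query $f_v$ then returns a point $z$ with $f_v(z)\ge0$, which implies $u(z)\ge v$. In either case only one fixed query has to succeed. ∎

Adaptive queries can be handled by rounding, as in [SSX21]. Round $(w,M)$ to an $\epsilon^2$-net of the admissible queries and keep the best answer from $O(d^2\log(2/\epsilon))$ independent copies. A union bound over the net gives error $O(\epsilon)$ for all queries at once.

The hard queries of Section D also occur as bonuses. Suppose that the past features at some step are $N$ copies of an orthonormal basis of $\ker P$. With regularization $1$,
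$$\Lambda^{-1}=P+\frac{I-P}{N+1}.$$
Take $\alpha=1$ and $N\ge2/c^2$. Any point with bonus at least $c$ times the maximum then has $y^\top Py\ge c^2/2$. By Corollary E.1(ii), with $n$ actions and $d=\Omega(\ln^3n)$, no list-of-points structure of polynomial space finds such a point at cost $o(n/\ln n)$.
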